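# THE OPTIMAL RATE OF REFINING TRUNCATED LS AND TLS SOLUTIONS FROM A FIXED TWO-SIDED ORTHOGONAL DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank revealing URV or ULV decomposition gives a cheap approximation to the truncated SVD solution of $Ax\approx b$. We ask how fast this approximation can be improved while the decomposition stays fixed. We work in exact arithmetic, count products with the off-diagonal block and its transpose, and allow unlimited computation with the diagonal blocks. Let the leading block have singular values at least $1$, the trailing block norm at most $\rho<1$, and the off-diagonal block norm at most $\eta$, with $\rho,\eta>0$ fixed. In the worst case over all dimensions and condition numbers, error $\varepsilon\|b\|$ takes
$$(1+o(1))\,\frac{\log^2(1/\varepsilon)}{g(\rho)\,\log\log(1/\varepsilon)}$$
products as $\varepsilon\to0$, where $g$ is an explicit ratio of elliptic integrals. Hence no refinement scheme in this model, even a randomized one, converges linearly, and the leading term is independent of $\eta$. The same count holds for truncated total least squares solutions of norm at most $2$ computed from a ULV decomposition.

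**Mathematics Subject Classification:** 65F20, 65F25, 65Y20.

**1. Introduction.** The URV and ULV decompositions of Stewart [16, 17] are inexpensive substitutes for the singular value decomposition (SVD). Fierro and Hansen [8] used them to approximate truncated SVD (TSVD) and truncated total least squares (T-TLS) solutions. Their bounds show that the error is governed by the off-diagonal block of the triangular factor, while the gap in the singular values plays a minor role.

When that error is too large, the remedy in [8] is to refine the decomposition; see also [2, 13]. This improves whole subspaces, although only one vector is wanted. For a linear system one would instead keep the factorization and refine the solution, gaining a fixed number of digits per step. It is natural to ask whether truncated solutions can be refined in this way, and at what rate.

We show that they can be refined, but not at a linear rate. With $\Lambda=\log(1/\varepsilon)$, the optimal number of products with the off-diagonal block is asymptotic to a constant times $\Lambda^2/\log\Lambda$, and we determine the constant. It depends only on the gap. The two parameters of [8] thus exchange roles: the off-diagonal block determines the initial error, and the gap determines the asymptotic cost of removing it.

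Several earlier results are related. Chan and Hansen [5] obtain the TSVD solution from a rank revealing QR factorization by computing the numerical null space, at a cost that grows with its dimension. Frostig, Musco, Musco and Sidford [9], and later Allen-Zhu and Li [1], avoid subspaces by solving a sequence of ridge regression problems. With iterative inner solves and a fixed gap, this costs on the order of $\Lambda^2$ products. Dereziński, Epperly and Meyer [7] and Shamir [15] prove lower bounds for randomized matrix-vector algorithms. There the entire matrix is hidden, and the bounds reflect polynomial approximation on its spectrum. Here the diagonal blocks are known, and may be inverted with any shift at no cost. We know of no earlier lower bound in this setting, and of no method with $o(\Lambda^2)$ products uniformly in the dimension and the condition number.

In §2 we recall the solutions and the decompositions, and in §3 we state the main theorem. Algorithms are given in §4 and the matching lower bound in §5.

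Norms are 2-norms and logarithms are natural. A superscript $T$ is a transpose without conjugation, and $*$ is the conjugate transpose. We write $M-\zeta$ for $M-\zeta I$. Asymptotic notation refers to $\varepsilon\to0$. Implied constants may depend on $\rho$, $\eta$ and auxiliary parameters that have been fixed, but not on the matrix or its size.

**2. Truncated Solutions and Two-Sided Decompositions.**

**2.1. Truncated SVD and TLS.** Let $A\in\Re^{m\times n}$, $m\ge n$, and let $A_k$ be its best rank-$k$ approximation. The TSVD solution is $x_k=A_k^\dagger b$.

For T-TLS, let $\bar P$ be the orthogonal projector onto the right singular subspace of $[A\ b]$ belonging to its $n+1-k$ smallest singular values. Formula (9) of [8] for the T-TLS solution $\bar x_k$ is equivalent to
$$\bar Pe_{n+1}=\frac{1}{1+\|\bar x_k\|^2}\begin{bmatrix}-\bar x_k\\1\end{bmatrix}.\tag{1}$$

**2.2. The ULV and URV Decompositions.** A ULV decomposition is
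$$A=ULV^T,\qquad L=\begin{bmatrix}L_k&0\\H&E\end{bmatrix},$$
where $U$ has orthonormal columns, $V$ is orthogonal, $L$ is square and lower triangular, and $L_k$ is $k\times k$. A URV decomposition has $L^T$ in place of $L$. We fix $0<\rho<1$ and $\eta>0$, and call $L$ *admissible* if
$$\sigma_{\min}(L_k)\ge1,\qquad\|E\|\le\rho,\qquad\|H\|\le\eta.\tag{2}$$
After scaling, this quantifies the hypothesis $\|E\|<\sigma_{\min}(L_k)$ of [8]. By interlacing, $\sigma_k(L)\ge1$ and $\sigma_{k+1}(L)\le\rho$. The circle $\Gamma=\{|\zeta|=\rho\}$ therefore separates the large and small eigenvalues of $L^TL$.

Let $L^\ddagger$ be the pseudoinverse of the rank-$k$ truncation of $L$. Then $P=I-L^\ddagger L$ projects onto the numerical null space of $L$. For a ULV decomposition,
$$x_k=VL^\ddagger U^Tb,\qquad x_{ULV}=V\,\mathrm{diag}(L_k^{-1},0)\,U^Tb,$$
where $x_{ULV}$ is the approximation studied in [8].

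**3. The Refinement Problem.** An algorithm is given $U$, $V$, $L_k$, $E$, $b$ and the parameters. It sees $H$ only through *products* $Hx$ and $H^Tx$ with real vectors of its choice. It may be adaptive and randomized, and all other computation is exact and free. We consider three tasks:

* **(a)** approximate $x_k$ within $\varepsilon\|b\|$ from a ULV decomposition of $A$;
* **(b)** do the same from a URV decomposition of $A$;
* **(c)** approximate $\bar x_k$ within $\varepsilon$ from a ULV decomposition of $[A\ b]$, given that $\|\bar x_k\|\le2$.

For each task, let $q(\varepsilon)$ be the least number of products with which some algorithm succeeds, with probability at least $2/3$, on every admissible input of every size. Define
$$g=g(\rho)=\pi\,\frac{K(\sqrt{1-\rho^2})}{K(\rho)},\qquad K(r)=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-r^2\sin^2\varphi}}.$$
For small $\rho$ we have $g\approx2\log(4/\rho)$.

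THEOREM 3.1. ***(Cost of Refinement)*** *Fix $0<\rho<1$ and $\eta>0$, and let $\Lambda=\log(1/\varepsilon)$. For each of the tasks* (a), (b) *and* (c),
$$q(\varepsilon)=(1+o(1))\,\frac{\Lambda^2}{g\log\Lambda}.$$
*The upper bound is attained by a deterministic algorithm. The lower bound already holds for matrices of order $O(\Lambda^5)$ with $\mathrm{cond}(L_k)=O(\Lambda)$ and $\|H\|=o(1)$.*

Equivalently, the best worst-case error after $q$ products is
$$\exp\Big(-(1+o(1))\sqrt{\tfrac12\,g\,q\log q}\Big).$$
In particular, no iteration with a bounded number of products per step converges linearly, uniformly over admissible inputs. Since $\|x_k\|\le\|b\|$, the lower bound also applies to relative error.

Some growth of the order and of $\mathrm{cond}(L_k)$ is unavoidable. A matrix of fixed order can be read in finitely many products. If $\mathrm{cond}(L_k)$ is bounded, a polynomial in $L^TL$ of degree $O(\Lambda)$ suffices.

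**4. Refinement Algorithms.** We first write the error of $x_{ULV}$ as an integral. This gives a simple iteration with $O(\Lambda^2)$ operations, and then the optimal method.

**4.1. An Integral for the Error.** On $\Omega=\mathbb C\setminus([0,\rho^2]\cup[1,\infty))$ define
$$W=(L_k^TL_k-\zeta)^{-1},\qquad S=I-EE^T/\zeta+HWH^T,$$
$$\Phi=[\,HWL_k^T\ \ \ {-I}\,],\qquad\Psi=[\,-HW\ \ \ E/\zeta\,].$$
Note that $S^T=S$ and $\Phi L=[\,\zeta HW\ \ {-E}\,]$. Let $\langle\cdot\rangle$ denote the mean value over $\Gamma$.

LEMMA 4.1. *For admissible $L$ and $\zeta\in\Omega$, we have $\|S(\zeta)^{-1}\|\le|\zeta|/\mathrm{dist}(\zeta,\mathbb C\setminus\Omega)$. Moreover,*
$$L^\ddagger=\mathrm{diag}(L_k^{-1},0)+\langle\Psi^TS^{-1}\Phi\rangle,\qquad I-P=\mathrm{diag}(I,0)+\langle\Psi^TS^{-1}\Phi L\rangle.\tag{3}$$

*Proof.* The Schur complement of $L_kL_k^T-\zeta$ in $LL^T-\zeta$ is $-\zeta S$. Hence $-S^{-1}/\zeta$ is a block of $(LL^T-\zeta)^{-1}$, which gives the bound.

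The mean of $\sigma/(\sigma^2-\zeta)$ is $1/\sigma$ for $\sigma\ge1$ and $0$ for $\sigma\le\rho$. Thus $L^\ddagger c=\langle y\rangle$, where $(L^TL-\zeta)y=L^Tc$. Partition $y$ and $c$ like $L$, and put $t=Hy_1+Ey_2-c_2$. The system becomes
$$y_1=W(L_k^Tc_1-H^Tt),\qquad y_2=E^Tt/\zeta,\qquad St=\Phi c.$$
Since $\langle WL_k^T\rangle=L_k^{-1}$, the first identity follows. Multiplying it by $L$ gives the second. □

It follows that $S^{\pm1}$, $\Phi$, $\Psi$ and $\Phi L$ are analytic in $\Omega$. On each compact subset they are bounded uniformly over admissible $L$.

**4.2. Triangular Sweeps.** The next result uses only the operations that a ULV decomposition makes cheap.

PROPOSITION 4.2. *If $\eta<1-\rho$, task* (a) *can be solved by $O(\Lambda^2)$ triangular solves with $L_k,L_k^T$ and multiplications by $H,H^T,E,E^T$. This takes $O(mn+n^2\Lambda^2)$ flops.*

*Proof.* Let $c=U^Tb$, and let $\Pi$ truncate a Laurent series on $\Gamma$ to the powers $|j|\le J$. Starting from $t=0$, repeat
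$$z\leftarrow\Pi\,WH^Tt,\qquad t\leftarrow\Pi\,(I-EE^T/\zeta)^{-1}(\Pi\Phi c-Hz).$$
In terms of Laurent coefficients these are the recurrences
$$L_k^TL_kz_j=z_{j-1}+H^Tt_j,\qquad t_j=EE^Tt_{j+1}+(\Phi c)_j-Hz_j,$$
so a step costs $O(J)$ operations, as does forming $\Pi\Phi c$.

The step is a contraction in $L^2(\Gamma)$ with factor $\eta^2/(1-\rho)^2$. The exact functions $\Phi c$, $t=S^{-1}\Phi c$ and $z=WH^Tt$ are analytic for $\rho^2<|\zeta|<1$. They therefore satisfy the truncated equations up to $O(\rho^{J/2})\|c\|$. Taking $J=O(\Lambda)$ and $O(\Lambda)$ steps gives accuracy $\varepsilon\|c\|$. By (3), the correction to $x_{ULV}$ is $V[-z_0;\,E^Tt_1]$, where $z_0$ and $t_1$ are Laurent coefficients. □

By Theorem 3.1, the number of products in this iteration is within a factor $O(\log\Lambda)$ of the optimum.

**4.3. Many Shifts at Once.** A *linear scheme* is a fixed sequence of products with $H$ and $H^T$ and of real linear maps independent of $H$. Running a scheme backwards, with every step transposed, applies the transposed map with the same number of products. This is the classical transposition principle [4].

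A stationary iteration needs on the order of $h$ products to solve one system with $S(\zeta)$ to accuracy $e^{-h}$. We show that many such systems can be solved together at a logarithmic discount. Power series for parametrized systems are well known; see, e.g., [6]. The new step is to alter $W$ so that it vanishes at a distant expansion point but keeps its values at the shifts.

LEMMA 4.3. *Let $\zeta_1,\dots,\zeta_N\in\Gamma$ be at least $c_0/\Lambda$ apart, with $c_0>0$ fixed. Let the set of pairs $(\zeta_j,f_j)$ be closed under conjugation, and let $0<h=O(\Lambda)$. A linear scheme computes all the vectors $S(\zeta_j)^{-1}f_j$, with errors at most $e^{-h}\max_j\|f_j\|$, using*
$$Nh/\log\Lambda+o(\Lambda^2/\log\Lambda)$$
*products.*

*Proof.* By symmetry we treat only the at most $N/2+1$ points with $\mathrm{Im}\,\zeta_j\ge0$. One complex product costs two real ones. Normalize $\max\|f_j\|=1$, put $\theta=(\log\Lambda)^{-2}$, and write $\zeta=-\omega^2$ with $\mathrm{Re}\,\omega\ge0$.

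Only $O(\theta\Lambda)$ points have $\mathrm{Re}\,\omega_j<2\theta$. On $\Gamma$, the matrix $S$ is bounded and its Hermitian part is at least $(1-\rho)I$. Damped Richardson iteration therefore handles these points with $O(\theta\Lambda^2)$ products in all.

Split the remaining points into $O(\theta^{-2})$ groups, each on an arc of length at most $\theta^2$. Consider a group of $\nu=O(\theta^2\Lambda)$ points. Within it, $\mathrm{Re}\,\omega_j-\theta=(1+O(\theta))r$ for some $r\in[\theta,1]$. Fix $\alpha\in(0,1)$ and set
$$r_0=\frac{r(\nu+\theta^4\Lambda)}{(1-\alpha)\log\Lambda}=\Lambda^{1-o(1)},\qquad\omega_0=\theta+r_0,\qquad s=\frac{\omega-\omega_0}{\omega+\omega_0-2\theta}.$$
The variable $s$ maps the half-plane $\mathrm{Re}\,\omega>\theta$ onto the unit disc. The images $s_j$ of the points satisfy
$$1-|s_j|^2=\frac{4r_0(\mathrm{Re}\,\omega_j-\theta)}{|\omega_j+\omega_0-2\theta|^2},\qquad\text{so}\qquad\log\frac1{|s_j|}=(2+o(1))\frac r{r_0}.\tag{4}$$

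In this half-plane $|x+\omega^2|=|\omega+i\sqrt x|\,|\omega-i\sqrt x|\ge\theta|\omega|$ for all $x\ge0$. Hence $\|S^{-1}\|\le|\omega|/\theta$ by Lemma 4.1, and also $\|S-I\|\le(1+\eta^2)/(\theta|\omega|)$. Together these give $\|S^{-1}\|=O(\theta^{-2})$.

Now regard $\zeta$, $W$ and $S$ as functions of $s$. Define
$$B(s)=\prod_j\frac{s-s_j}{1-\bar s_js},\qquad\tilde W(s)=W(s)-\frac{B(s)}{B(0)}W(0),$$
and let $\tilde S=I-EE^T/\zeta+H\tilde WH^T$. Then $\tilde W(0)=0$ and $\tilde S(s_j)=S(s_j)$. By (4), $1/|B(0)|\le\Lambda^{2(1-\alpha)+o(1)}$, whereas $\|W(0)\|\le\omega_0^{-2}=\Lambda^{-2+o(1)}$. Thus $\|\tilde S-S\|\le\Lambda^{-2\alpha+o(1)}$, and $\|\tilde S^{-1}\|=O(\theta^{-2})$ throughout the disc.

Let $f(s)$ be the Lagrange polynomial with $f(s_j)=f_j$. The $s_j$ are at least $\Lambda^{-3}$ apart, so $\|f\|\le\nu(2\Lambda^3)^\nu=e^{o(\Lambda)}$ on the disc. Therefore $t=\tilde S^{-1}f$ is analytic and bounded by $e^{o(\Lambda)}$, and $t(s_j)$ is the required solution. By Cauchy's estimate and (4), it suffices to sum $(h+o(\Lambda))r_0/(2r)$ terms of its Taylor series.

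Write $t_i$, $f^{(i)}$, $K_i$ and $\tilde W_i$ for the Taylor coefficients of $t$, $f$, $I-EE^T/\zeta$ and $\tilde W$. Because $\tilde W_0=0$,
$$K_0t_i=f^{(i)}-\sum_{l=1}^iK_lt_{i-l}-H\sum_{l=1}^i\tilde W_l\,(H^Tt_{i-l}).$$
The matrix $K_0$ is known and invertible, so each term costs two complex products. The group therefore costs
$$\frac{(h+o(\Lambda))(\nu+\theta^4\Lambda)}{(1-\alpha)\log\Lambda}$$
complex products. Sum over the groups, double, and let $\alpha\to0$. □

**4.4. Attaining the Bound.** The domain $\Omega$ is a Teichmüller ring of modulus $g$ [12, Ch. II]. That is, there is a conformal map $\psi$ of the annulus $e^{-g/2}<|w|<e^{g/2}$ onto $\Omega$. Since $\Omega$ is invariant under conjugation and under $\zeta\mapsto\rho^2/\bar\zeta$, we may assume that $\psi$ commutes with conjugation and maps the unit circle onto $\Gamma$, preserving orientation.

Quadrature after such a map follows Hale, Higham and Trefethen [11]. The squaring of errors in (6) below is the familiar adjoint correction [10].

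*Proof of the upper bound in Theorem 3.1.* Fix $0<g'<g$ and an integer $p\ge1$, and put $h=\Lambda/(2p)$. Let $Z$ be one of $\Phi$, $\Psi$ and $\Phi L$, and regard all functions as functions of $w$.

The function $S^{-1}Z$ is bounded for $|\log|w||\le g'/2$. Its Laurent interpolant at the roots of unity of order $2J+1$ therefore has error $O(e^{-g'J/2})$ on the unit circle.

Given a real vector $c$, we construct Laurent polynomials $X_i(w)c$, for $i=0,\dots,p$, with
$$\max_{|w|=1}\|X_i-S^{-1}Z\|=O(e^{-ih}).$$
Start with $X_0=0$. At stage $i$, use the roots of unity of order $N_i=2\lceil2ih/g'\rceil+1$, whose images on $\Gamma$ are separated as Lemma 4.3 requires. Form the residuals $Zc-SX_{i-1}c$ at these points, using $O(\Lambda)$ products. Solve for the corrections by Lemma 4.3, with relative accuracy $e^{-h}/N_i$, and interpolate the corrected values. Interpolation amplifies errors by at most $N_i$, so the bound for $X_i$ follows. The total cost is
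$$\sum_{i=1}^p\frac{N_ih}{\log\Lambda}+o\Big(\frac{\Lambda^2}{\log\Lambda}\Big)=\Big(1+\frac1p+o(1)\Big)\frac{\Lambda^2}{2g'\log\Lambda}.\tag{5}$$

Let $X$ be the final approximation to $S^{-1}\Phi$, and $Y$ the final approximation to $S^{-1}\Psi$. Both have error $O(e^{-\Lambda/2})$, so on the unit circle
$$\Psi^TS^{-1}\Phi-\big[\Psi^TX+Y^T(\Phi-SX)\big]=(S^{-1}\Psi-Y)^TS\,(S^{-1}\Phi-X)=O(\varepsilon).\tag{6}$$
The trapezoidal rule in $w$ evaluates the mean in (3) with error $O(\varepsilon)$. It uses $O(\Lambda)$ nodes $w_l$, and its weights $\beta_l$ satisfy $\sum|\beta_l|=O(1)$. By (6), we may replace the integrand by the bracket.

Compute $Xc$ at cost (5). The values of $\Psi^TXc$ and of $r=\Phi c-SXc$ at the nodes take $O(\Lambda)$ further products. It remains to form $\sum_l\beta_lY(w_l)^Tr(w_l)$. This sum is real. After separating real and imaginary parts, it is an application of the transpose of the map $c\mapsto(\beta_lY(w_l)c)_l$, so it also costs (5).

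We have obtained a linear scheme that approximates $L^\ddagger$ within $O(\varepsilon)$ in norm, at twice the cost (5). Increasing $\Lambda$ by a constant reduces the error to $\varepsilon$. Letting $p\to\infty$ and $g'\to g$ proves the bound for (a). The transposed scheme solves (b).

For (c), replace $\Phi$ by $\Phi L$ and take $c=V^Te_{n+1}$. By (3), this yields $\bar Pe_{n+1}=VPc$ within $O(\varepsilon)$. The last entry of (1) is at least $1/5$, so a division gives $\bar x_k$ within $O(\varepsilon)$. □

**5. The Lower Bound.** We hide a random orthogonal matrix $Q$ in $H$. One truncated solution will then reveal a rational function of $Q$ applied to about $2\Lambda/g$ independent vectors. We first show that this information is expensive.

**5.1. A Volume Inequality.** For $0<\lambda\le1/2$ let
$$\Theta(z)=\frac{z-\lambda}{1-\lambda z}.$$
Conditioning a Haar matrix on past products is a standard device; cf. [7, §3].

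LEMMA 5.1. *Fix $B\in\Re^{d\times N}$ with orthonormal columns and $C\in\Re^{N\times N}$. Let $Q$ be Haar distributed on the orthogonal group of order $d\ge61(q+N)^2$. Suppose that a deterministic algorithm returns $Z$ after at most $q$ products with $Q$ or $Q^T$, of which $q_+$ are with $Q$. Then, with probability at least $0.9$,*
$$\|Z-\Theta(Q)BC\|^N\ge\tfrac12\,\lambda^{q_++N}(1+\lambda)^{-(q+N)}\,|\det C|.$$

*Proof.* Let $\delta=\|Z-\Theta(Q)BC\|$ and $X=(\lambda Z+BC)/(1-\lambda^2)$. Since $1+\lambda\Theta(z)=(1-\lambda^2)/(1-\lambda z)$,
$$\|(I-\lambda Q)X-BC\|\le\delta.$$
Append $N$ products that compute $QX$.

Orthogonalize each query against the subspace on which its answer is already known, and discard redundant queries. This gives at most $p=q+N$ pairs $w_i=Qu_i$, with each of the families $(u_i)$ and $(w_i)$ orthonormal. Put $a_i=u_i-\lambda w_i$. The columns of $X$ lie in the span of the $u_i$, so every column of $BC$ is within $\delta$ of the span of the $a_i$. By Hadamard's inequality, the volume spanned by the columns of $BC$ and all the $a_i$ is at most $(1+\lambda)^p\delta^N$.

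We now bound this volume from below. In a product with $Q$, the algorithm chooses $u_i$. By invariance of Haar measure, $w_i$ is then conditionally uniform on the unit sphere orthogonal to the earlier $w_j$. In a product with $Q^T$ the roles are reversed.

Let $\chi_i$ be the squared norm of the projection of this new random vector onto the span of $B$, all earlier pairs, and the current query. The distance of $a_i$ from the span of $B,a_1,\dots,a_{i-1}$ is at least $\lambda\sqrt{1-\chi_i}$ for a product with $Q$. It is at least $\sqrt{1-\chi_i}$ for a product with $Q^T$. Also
$$\mathbb E\sum_i\chi_i\le\frac{p(N+2p)}{d-p}\le\frac1{20}.$$
With probability at least $0.9$ we therefore have $\sum\chi_i\le1/2$. The volume is then at least $\frac12\lambda^{q_++N}|\det C|$. □

**5.2. A Hard Decomposition.** Fix a small $\theta>0$, and let $I_1=[1+\theta,1/\theta]$ and $I_2=[\theta,\rho^2-\theta]$. Let $g_\theta$ be the modulus of the complement of $I_1\cup I_2$ in the Riemann sphere. It depends continuously on the cross-ratio of the endpoints, so $g_\theta\to g$ as $\theta\to0$. Set
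$$\nu=\lfloor\Lambda/g_\theta\rfloor,\qquad N=2\nu,\qquad J=\lceil2\Lambda\rceil,\qquad\lambda=1/(J^2\log J).$$
The construction has four steps.

*Choosing the singular values.* We use a classical fact about condensers [14, Chs. II, VIII]. There are probability measures $\mu_1$ on $I_1$ and $\mu_2$ on $I_2$ such that $\mu=\mu_1-\mu_2$ satisfies
$$\iint\log\frac1{|s-t|}\,d\mu(s)\,d\mu(t)=g_\theta.$$
Their densities are proportional to $\prod_e|t-e|^{-1/2}$, where $e$ runs over the four endpoints. For the role of such condensers in the singular values of Cauchy matrices, see [3].

Draw $x_1,\dots,x_\nu$ from $\mu_1$ and $y_1,\dots,y_\nu$ from $\mu_2$, independently. Cauchy's formula reads
$$\Big|\det\Big[\frac1{x_i-y_j}\Big]\Big|=\frac{\prod_{i<j}|x_i-x_j|\,|y_i-y_j|}{\prod_{i,j}|x_i-y_j|}.$$
By the law of large numbers for U-statistics, in probability,
$$\log\big|\det[1/(x_i-y_j)]\big|=-(g_\theta/2+o(1))\nu^2.\tag{7}$$
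A given pair $y_i,y_j$ is within $\nu^{-5}$ with probability $O(\nu^{-5/2})$. We may therefore fix points that satisfy (7) and have all the $y_j$ at least $\nu^{-5}$ apart.

*A small triangular matrix.* Let $\tilde p\in\Re^N$ have its first $\nu$ entries equal to $\nu^{-4}$ and the others equal to $\nu^{-5}$. Choose an orthogonal $G$ with $\|G-I\|=O(1/\nu)$ such that $p=G\tilde p$ vanishes in its last $\nu$ entries. Factor
$$M_0=G\,\mathrm{diag}(x_1,\dots,x_\nu,y_1,\dots,y_\nu)\,G^T=L_0^TL_0$$
with $L_0$ lower triangular. The matrix $M_0$ is within $O(1/\nu)$ of the diagonal matrix displayed, and $y_j\ge\theta$. Comparing blocks shows that, for large $\nu$, the $\nu\times\nu$ blocks of $L_0$ satisfy (2), with off-diagonal block of norm $O(1/\nu)$.

*Auxiliary singular values.* Let $1/\xi_1,\dots,1/\xi_J$ be the $J$ Chebyshev extreme points of $[1/(3J^2),1/3]$. Define $f$ and $\tau_j$ by
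$$f(\zeta)=\prod_{j=1}^J\frac{\zeta}{\zeta-\xi_j}=1+\sum_{j=1}^J\frac{\tau_j}{\xi_j-\zeta}.$$
On $\Gamma$ we have $|f|\le2^{-J}$. Taking residues gives $|\tau_j|=\xi_j|l_j(0)|$, where the $l_j$ are the Lagrange basis polynomials of the nodes $1/\xi_j$. The signs of $l_j(0)$ alternate, so with $T_{J-1}$ the Chebyshev polynomial,
$$\sum_j|l_j(0)|=T_{J-1}\Big(\frac{J^2+1}{J^2-1}\Big)\le\Big(\frac{J+1}{J-1}\Big)^{J-1}\le e^2.$$
Thus $\sum|\tau_j|\le3e^2J^2$. Using the sign of $\tau_j$, define
$$h_j(z)=\sqrt{\lambda|\tau_j|}\;\frac{1\pm z}{1\pm\lambda}.$$
Then $h_j(\lambda)h_j(1/\lambda)=\tau_j$, and $|h_j(z)|^2\le16\lambda|\tau_j|$ for $|z|=1$.

*Assembly.* Form the row vector
$$h(z)=\big[(1-\lambda z)p^T,\ (z-\lambda)p^T,\ h_1(z),\dots,h_J(z)\big].$$
On the unit circle, $\|h(z)\|^2=O(1/\log J)$. Let $L(z)$ be $\mathrm{diag}(L_0,L_0,\sqrt{\xi_1},\dots,\sqrt{\xi_J})$ with the row $h(z)$ and then a zero column appended.

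Put first the indices of the $\sqrt{\xi_j}$ and of the leading halves of the two copies of $L_0$. In this ordering $L(z)$ is lower triangular, and $z$ occurs only in one row of its off-diagonal block. The zero column does not affect the other coordinates, and we ignore it below.

Finally, replace $z$ by a $d\times d$ orthogonal matrix $Q$, and constants by multiples of $I_d$. The resulting $L$ is unitarily equivalent to the direct sum of the $L(z)$ over the eigenvalues of $Q$. For small $\varepsilon$ it is admissible, with $\|H\|=o(1)$ and $\mathrm{cond}(L_k)=O(\Lambda)$. Its diagonal blocks are independent of $Q$. A product with $H$ requires just one product with $Q$, and a product with $H^T$ just one with $Q^T$.

Let $P(z)$ and $P_0$ be the spectral projectors of $L(z)^*L(z)$ and $M_0$ for the eigenvalues inside $\Gamma$.

LEMMA 5.2. *There is a real symmetric $N\times N$ matrix $C$ with $\|C\|=o(1)$ and $\log|\det C|\ge-(g_\theta+o(1))\nu^2$ such that, uniformly for $|z|=1$, the block of $P(z)$ belonging to the two copies of $L_0$ is*
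$$\begin{bmatrix}P_0+C&\Theta(z)\,C\\ \Theta(1/z)\,C&P_0+C\end{bmatrix}+O(2^{-J}).$$

*Proof.* Put $\Xi=\mathrm{diag}(\xi_j)$ and $u(\zeta)=(M_0-\zeta)^{-1}p$. We have
$$L(z)^*L(z)=\mathrm{diag}(M_0,M_0,\Xi)+h(z)^*h(z).$$
Apply the Sherman–Morrison formula, using $|z-\lambda|=|1-\lambda z|$, and integrate the resolvent over $\Gamma$. This gives the displayed block exactly, with $C$ replaced by
$$C(z)=\frac1{2\pi i}\oint_\Gamma\frac{|1-\lambda z|^2}{s(\zeta,z)}\,u\,u^T\,d\zeta,$$
where
$$s(\zeta,z)=1+2|1-\lambda z|^2\,p^Tu+\sum_j\frac{|h_j(z)|^2}{\xi_j-\zeta}=1+o(1).$$

On the unit circle, both $s$ and $|1-\lambda z|^2=1+\lambda^2-\lambda(z+1/z)$ are affine functions of $z+1/z$. At the value $\lambda+1/\lambda$ the latter vanishes, and the former equals $1+\sum\tau_j/(\xi_j-\zeta)=f(\zeta)$. Consequently
$$s(\zeta,z)=f(\zeta)+|1-\lambda z|^2\gamma(\zeta)$$
with $\gamma$ independent of $z$. Hence $C(z)=C+O(2^{-J})$ for $C=C(1)$, and $\|C\|=O(\|p\|^2)$.

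To estimate the determinant, let
$$M_+=\mathrm{diag}(M_0,\Xi)+h_+^Th_+,\qquad h_+=\big[\sqrt2(1-\lambda)p^T,\ h_1(1),\dots,h_J(1)\big].$$
Its secular function is $s(\zeta,1)$. By the same calculation, the leading $N\times N$ block of its spectral projector for the interior of $\Gamma$ is $P_0+2C$. Since $\|h_+\|=o(1)$, exactly $\nu$ eigenvalues of $M_+$ lie inside $\Gamma$.

Express their orthonormal eigenvectors in the eigenbasis of $\mathrm{diag}(M_0,\Xi)$. Let $Y_1$ and $Y_2$ be the $\nu\times\nu$ blocks of components belonging to the $x_i$ and to the $y_i$. In this basis,
$$2C=\begin{bmatrix}Y_1&0\\0&I\end{bmatrix}\begin{bmatrix}I&Y_2^T\\Y_2&Y_2Y_2^T-I\end{bmatrix}\begin{bmatrix}Y_1^T&0\\0&I\end{bmatrix}.$$
The middle factor has Schur complement $-I$, so $|\det2C|=(\det Y_1)^2$.

Put $\beta=2(1-\lambda)^2\nu^{-10}$. Because the $y_j$ are separated,
$$s(\zeta,1)=1+o(1)-\frac{\beta}{\zeta-y_j}\qquad\text{for }y_j+\beta/2\le\zeta\le y_j+2\beta.$$
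Each of these $\nu$ intervals thus contains an eigenvalue $y_j'$ of $M_+$. Its eigenvector $(\mathrm{diag}(M_0,\Xi)-y_j')^{-1}h_+^T$ has norm at most $\nu^{O(1)}$. The component of this vector belonging to $x_i$ is $\sqrt2(1-\lambda)\nu^{-4}/(x_i-y_j')$. Therefore
$$|\det Y_1|\ge\nu^{-O(\nu)}\,\big|\det[1/(x_i-y_j')]\big|.$$
Replacing $y_j$ by $y_j'$ changes each of the $O(\nu^2)$ factors in Cauchy's formula by a relative amount $O(\nu^{-5})$. The determinant bound now follows from (7). □

**5.3. The Reduction.**

*Proof of the lower bound in Theorem 3.1.* Suppose that an algorithm uses at most $q$ products. We may assume $q\le\Lambda^2$. Take $d=61(q+1+N)^2$ and let $Q$ be Haar distributed, so that $L$ has order $O(\Lambda^5)$.

Identify the coordinates of each copy of $L_0$ with $d\times N$ matrices. Fix $B\in\Re^{d\times N}$ with orthonormal columns. Let $v$ equal $B$ on both copies and zero elsewhere, so that $\|v\|^2=2N$. With one extra product, each task yields $Pv$ within $\varepsilon\Lambda^{O(1)}$:

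* For (a), take $A=L$ and $b=Lv$. Then $x_k=(I-P)v$.
* For (b), take $A=L^T$ and $b=v$. Then $L^Tx_k=(I-P)v$.
* For (c), take $[A\ b]=LV^T$, where $V$ is a fixed orthogonal matrix with last row $v^T/\|v\|$. The left side of (1) is $VPv/\|v\|$, and the right side is a 1-Lipschitz function of $\bar x_k$. Lemma 5.2 gives $\|Pv\|^2/\|v\|^2\to1/2$, so $\|\bar x_k\|\to1$ and the input is allowed.

By Lemma 5.2, the parts of $Pv$ on the two copies are
$$B(P_0+C)+\Theta(Q)BC\qquad\text{and}\qquad B(P_0+C)+\Theta(Q^T)BC,$$
up to $O(2^{-J}\sqrt N)=O(\varepsilon\sqrt N)$. The term $B(P_0+C)$ is known. Hence, with probability at least $2/3$, we obtain both $\Theta(Q)BC$ and $\Theta(Q^T)BC$ within $\varepsilon\Lambda^{O(1)}$. This uses at most $q+1$ products with $Q$ and $Q^T$ together.

Condition on the random choices of the algorithm. Apply Lemma 5.1 to $Q$, and again to $Q^T$. The first application charges a factor $\lambda$ for each product with $Q$, and the second for each product with $Q^T$. With probability at least $2/3-0.2>0$, the algorithm succeeds and both inequalities hold. Multiplying them and taking logarithms gives
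$$\begin{aligned}(q+1+2N)\big(\log(1/\lambda)+2\lambda\big)&\ge2N\Lambda+2\log|\det C|-O(\Lambda\log\Lambda)\\&\ge4\nu\Lambda-2g_\theta\nu^2-o(\Lambda^2)\\&=(2-o(1))\,\Lambda^2/g_\theta.\end{aligned}$$
Since $\log(1/\lambda)=(2+o(1))\log\Lambda$, we obtain $q\ge(1-o(1))\Lambda^2/(g_\theta\log\Lambda)$. Letting $\theta\to0$ sufficiently slowly completes the proof. □

The factor $\log\Lambda$ has the same source in both bounds. The algorithm expands about a point $\zeta$ of modulus $\Lambda^{2-o(1)}$, and the hard matrix has squared singular values extending to order $\Lambda^2$.

**6. Conclusion.** Truncated LS and TLS solutions can be refined to any accuracy from a fixed two-sided decomposition. Under (2), the worst-case number of products with the off-diagonal block is asymptotic to $\Lambda^2/(g(\rho)\log\Lambda)$ for each of the tasks in §3. For the TSVD solution, the URV and ULV decompositions therefore have the same leading cost. No fixed bound on $\|H\|$, however small, restores uniform linear convergence.

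The optimal scheme makes heavy use of the diagonal blocks, and we make no claim about its flop count or numerical stability. When $\|H\|<1-\rho$, the sweeps of §4.2 need only triangular solves and matrix-vector multiplications, and their product count is optimal up to a factor $O(\log\log(1/\varepsilon))$.
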